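# Asymptotically Unimprovable Solution to Empirical Linear Algebraic Equations without Prior Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear system $Ax=b$ is observed once, with independent normal errors of known variance in the matrix and in the right-hand side. The numbers of equations and unknowns are large and comparable, and no prior distribution is assumed for $A$ or $x$. An explicit regularized solution is constructed from the data. Up to a vanishing term, its quadratic risk equals the least risk of all orthogonally equivariant estimators, including nonlinear ones designed for the given system. Besides boundedness, it is only required that $x$ have no abnormally large coordinates along almost null directions of $A$. Neither this requirement nor the presence of errors in the matrix can be dropped. A formula for the least risk is given.

# 1 Introduction

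When a large linear system is known only through an empirical matrix $R$ and an empirical right-hand side $y$, the least squares solution is biased and can have infinite risk. The usual remedy is a spectral solution $\gamma(R^TR)R^Ty$, and one must then choose the function $\gamma$.

Paper [1] makes this choice when the entries of the true matrix $A$ and of the solution $x$ are independent centered normal variables, with variances $a/n$ and $1/n$. Its main theorem gives the average risk for each non-random $\gamma$, and the minimizer is a rescaled ridge estimator. The optimality is thus an average over one prior distribution, and it holds within the spectral class. The minimization of the limit risk of regularized solutions to systems of growing dimension is treated in [2].

Later work relaxes these restrictions in part. Lolas and Ying [3] allow a symmetric matrix with a general limit spectrum. They find and estimate the best spectral function when the right-hand side is exact and either $x$ or $b$ is an isotropic normal vector. Etter and Ying [4] improve the inverse of an empirical matrix by a shift. For regression with an exactly observed matrix, Dicker [5] proves that ridge estimators are asymptotically minimax on spheres if the design is isotropic and normal, and Lu, Goodhill and Hu [6] attain the best spectral risk adaptively. For vanishing errors in the matrix, Dang, Patil and Rinaldo [7] obtain minimax rates of prediction, and also rates that are optimal for an individual problem among non-random spectral functions.

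These results do not say how small the risk can be for one given system when nonlinear estimators are admitted, or whether a single procedure reaches that level. We answer both questions. The matrix and the solution are non-random, the system may be overdetermined or underdetermined, and the competing estimator is only required to be independent of the choice of orthonormal coordinates.

The estimator follows the idea of expressing an optimal shrinkage through observable resolvents [8, 9], in the form based on normal integration by parts [10]. The main new step is the lower bound. Errors in the matrix allow any estimator to be smoothed, and a smooth equivariant estimator turns out to be locally spectral.

## 2 Optimal solution

Let $A$ be an $N\times n$ matrix, $x\in\mathbb R^n$ and $b=Ax$. We observe $R=A+\delta A$ and $y=b+\delta b$, where the variables $\delta A_{ij}\sim \mathbf N(0,p/n)$ and $\delta b_i\sim \mathbf N(0,q/n)$ are independent and $p,q$ are known. We write $|\cdot|$ for the length of a vector, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. For a fixed $L\ge2$ we assume
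$$L^{-1}\le N/n\le L,\quad L^{-1}\le p\le L,\quad 0\le q\le L,\quad \|A\|\le L,\quad |x|\le L. \tag{1}$$
Positive constants $C,c$ depend only on $L$ and may change from line to line.

The risk of a measurable estimator $f$ is
$$D(f)=D(f;A,x)=\mathbf E\,|x-f(R,y)|^2,$$
where only the errors are averaged. Call $f$ *equivariant* if $f(URV^T,Uy)=Vf(R,y)$ for all orthogonal $U,V$. Examples are all spectral solutions, total least squares, and Tikhonov regularization tuned by generalized cross-validation. Put
$$D^*=D^*(A,x)=\inf\{D(f;A,x):\ f\text{ is equivariant}\}.$$
The infimum is taken separately for each system. A competitor may therefore use the singular values of $A$ and the sizes of all coordinates of $x$ in the singular basis.

We now define the solution. Let $\eta=n^{-1/8}$ and $w=t+i\eta$ with $t$ real, and put
$$g_1=\frac wn\operatorname{tr}(RR^T-w^2I)^{-1},\qquad \varphi=w\,y^T(RR^T-w^2I)^{-1}y,$$
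$$h(t)=\frac1{\operatorname{Im}\varphi}\,\operatorname{Im}\frac{\varphi-qg_1}{w+pg_1},$$
with $h=0$ if $y=0$. Define
$$\widehat x=\widehat\gamma(R^TR)R^Ty,\qquad \widehat\gamma(u)=\frac1\pi\int_{|t|\le\|R\|+1}h(t)\operatorname{Im}\frac1{u-w^2}\,dt. \tag{2}$$
If this vector is longer than $n$, it is shortened to length $n$. The estimator is equivariant and uses only $R,y,p,q$.

To describe its risk, let $F$ be the expected distribution function of the eigenvalues of $R^TR$, as in [1], and let $g_2=\frac wn\operatorname{tr}(R^TR-w^2I)^{-1}$. Then
$$\mathbf Eg_2=\int\frac{w\,dF(u)}{u-w^2},\qquad g_1=g_2-\frac{N-n}{nw}.$$
Let $v_1,\dots,v_n$ be any orthonormal eigenbasis of $A^TA$, with eigenvalues $\lambda_j$, and let $x_j=v_j^Tx$. Put
$$\omega_1=w+p\,\mathbf Eg_1,\qquad \omega_2=w+p\,\mathbf Eg_2,\qquad \psi=\sum_j\frac{\lambda_jx_j^2}{\lambda_j-\omega_1\omega_2},$$
$$D_0=|x|^2-\frac1\pi\int_{-\infty}^\infty\frac{(\operatorname{Im}\psi)^2}{\operatorname{Im}(\omega_1\psi+q\,\mathbf Eg_1)}\,dt, \tag{3}$$
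where $0/0=0$. Finally, let
$$\Delta_\tau=\sum_{j:\ 0<\lambda_j\le\tau}\Big(x_j^2-\frac1{n\tau^2}\Big)_+ .$$

THEOREM 1. *For every system satisfying (1) and every $\tau\in(0,1]$,*
$$D_0-C\tau^{-2}n^{-1/40}-\Delta_\tau\ \le\ D^*\ \le\ D(\widehat x)\ \le\ D_0+Cn^{-1/8}. \tag{4}$$

The number $\tau$ enters only the bound, not the estimator. We have $\Delta_\tau=0$ for every $x$ if the nonzero eigenvalues of $A^TA$ exceed $\tau$. We also have $\Delta_\tau=0$ for every $A$ if all $|x_j|\le 1/(\tau\sqrt n)$. If $x=A^Tu$ with $|u|\le L$, then $\Delta_\tau\le L^2\tau$.

Call a prior distribution of $(A,x)$ *invariant* if it is preserved by all maps $(A,x)\mapsto(UAV^T,Vx)$. Let $D_B$ be its Bayes risk, that is, the least average risk of *all* measurable estimators. In [1] the prior is $A_{ij}\sim\mathbf N(0,a/n)$, $x\sim \mathbf N(0,I/n)$, with all variables independent and $N\ge n$. The best spectral solution found there and its average risk are
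$$\widehat x_{opt}=\theta(\theta^2R^TR+sI)^{-1}R^Ty,\qquad D_{opt}=\int\frac{s\,dF(u)}{s+\theta^2u},$$
where $\theta=a/(a+p)$, $s=\theta p+q$, and $F$ is also averaged over $A$.

COROLLARY. *Let $n\ge3$, let $N,n,p,q$ satisfy (1), and let the prior be invariant. Expectations here include the prior.*

*(a) If $\|A\|\le L$ and $|x|\le L$ almost surely, then*
$$\mathbf E|x-\widehat x|^2\le D_B+C\tau^{-2}n^{-1/40}+\mathbf E\Delta_\tau .$$

*(b) If $x\sim\mathbf N(0,I/n)$ is independent of $A$ and $\mathbf P(\|A\|>L)\le n^{-3}$, then*
$$\mathbf E|x-\widehat x|^2\le D_B+Cn^{-1/40}\log n .$$

*(c) For the prior of [1] with $0<a\le L$, we have $(1-C/n)D_{opt}\le D_B\le D_{opt}$ and*
$$\mathbf E|\widehat x-\widehat x_{opt}|^2\le Cn^{-1/40}\log n .$$

## 3 Discussion

Theorem 1 removes three restrictions of [1]: the normal prior on $A$, the normal prior on $x$, and the spectral form of the competitors. It also allows $N<n$. By the Corollary, the single estimator (2) is asymptotically Bayes for all the invariant priors described there, provided in case (a) that the remainder tends to zero. In the model of [1] it reproduces $\widehat x_{opt}$ without knowing $a$.

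The price is that (4) has error terms, whereas the formula of [1] is exact. We have not optimized the exponents and do not claim that they are sharp.

In matrix denoising, equivariance alone reduces the problem to a choice of singular values. Here it does not give a useful reduction, because an equivariant estimator may act on each singular coordinate of $y$ by a different nonlinear rule. Theorem 1 shows that this freedom is asymptotically useless. The next statement shows that both the term $\Delta_\tau$ and the errors in the matrix are needed for such a result.

THEOREM 2. *Let $N=n$, and let $p,q$ be fixed. In each of the following cases,*
$$\liminf_{n\to\infty}\ \inf_f\ \sup_{A,x}\ \big[D(f;A,x)-D^*(A,x)\big]>0,$$
*where $f$ ranges over all measurable estimators:*

*(a) $p>0$, $q\ge0$, and the supremum is over $\|A\|\le6\sqrt p$, $|x|\le1$;*

*(b) $p=0$, $q>0$, and the supremum is over $|x|\le1$ and matrices with all singular values in $[1,2]$.*

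## Proof of Theorem 1

We use the following standard facts about $\zeta\sim\mathbf N(0,\varsigma^2I_m)$.

- The Poincaré inequality $\operatorname{Var}\Phi(\zeta)\le\varsigma^2\mathbf E|\nabla\Phi|^2$ holds, and a $1$-Lipschitz function of $\zeta$ exceeds its mean by $r$ with probability at most $e^{-r^2/2\varsigma^2}$.
- If $\Psi:\mathbb R^m\to\mathbb C^m$ is smooth and bounded, with bounded derivatives, then $\zeta^T\Psi-\varsigma^2\operatorname{div}\Psi$ has mean zero and, by [11],
$$\mathbf E|\zeta^T\Psi-\varsigma^2\operatorname{div}\Psi|^2\le\varsigma^2\mathbf E|\Psi|^2+\varsigma^4\mathbf E\|\nabla\Psi\|_F^2. \tag{5}$$

We also use the bound $\mathbf E\|\delta A\|\le\sqrt p\,(1+\sqrt{N/n})$.

**Reductions and notation.** By enlarging $C$ we may take $n$ large.

Let $x^0$ be the projection of $x$ on $\ker A$. The reflection $V$ along $x^0$ preserves the law of the data under $R\mapsto RV^T$. Hence $\mathbf Ef\perp x^0$ for every equivariant $f$ of finite risk. Removing $x^0$ therefore lowers each of $D^*,D(\widehat x),D_0$ by $|x^0|^2$, and we assume $x^0=0$. We also assume $\nu^2:=\mathbf E|y|^2=|b|^2+qN/n>0$, since otherwise these three numbers vanish.

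Regard $\mathbb R^N$ and $\mathbb R^n$ as orthogonal summands of $\mathbb R^{N+n}$, with projectors $P_1$ and $P_2$. In particular $y^Tx=0$. Put
$$H=\begin{pmatrix}0&R\\R^T&0\end{pmatrix},\qquad H_0=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},$$
$$G=(H-wI)^{-1},\qquad K=\frac1\pi\operatorname{Im}G=\frac\eta\pi G^*G .$$
Then $g_j=n^{-1}\operatorname{tr}P_jG$, $\varphi=y^TGy$ and $P_2Gy=(R^TR-w^2I)^{-1}R^Ty$. The matrix $K$ is real and positive definite, $\|K\|\le1/(\pi\eta)$, and $\int_{\mathbb R} K\,dt=I$. Define
$$\|u\|_t^2=u^*Ku,\qquad [u]^2=\mathbf E\|u\|_t^2,\qquad \rho_j=n^{-1}\mathbf E\operatorname{tr}P_jK,\qquad \ell(t)=\min_{\alpha\in\mathbb R}\,[x-\alpha y]^2 .$$
Since $y$ and $R$ are independent,
$$[x-\alpha y]^2=(x-\alpha b)^T(\mathbf EK)(x-\alpha b)+\alpha^2q\rho_1. \tag{6}$$

Choose $T=T(L)$ such that $\mathbf P(\|R\|+1>T)\le e^{-n}$. Below, $|t|\le T$ unless stated otherwise, and $\int$ without limits is over $[-T,T]$. If $\|R\|+1\le T$, then $K\succeq c\eta I$. Also $\int_{|t|>\|R\|+1}K\,dt\preceq\eta I$. Consequently
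$$\mathbf EK\succeq c\eta I,\qquad \rho_j\ge c\eta,\qquad \int[x]^2dt\ge|x|^2-C\eta. \tag{7}$$
The derivatives of $g_j$ in the entries of $R$ are entries of $-2n^{-1}GP_jG$. The Poincaré inequality gives
$$\operatorname{Var}g_j\le Cn^{-2}\eta^{-4}=C\eta^{12}. \tag{8}$$

Put $\Omega=\omega_2P_1+\omega_1P_2$ and $M=(H_0-\Omega)^{-1}$. As $\operatorname{Im}\Omega\succeq\eta I$, we have $\|M\|\le1/\eta$. The matrix $M$ is symmetric, and $\operatorname{Im}M=M^*(\operatorname{Im}\Omega)M$.

**Integration by parts.** The approximation of $\mathbf EG$ by $M$ is well known [12, 13]. We derive the version needed here.

LEMMA 1. *Let $j\in\{1,2\}$, let $u,v$ be real non-random unit vectors with $P_jv=0$, and let $r=G(H_0-w-pg_j)v-v$. Then*
$$\mathbf E|u^Tr|^2\le C\eta^4, \tag{9}$$
$$[(H_0-\omega_j)v]^2\le C\rho_j, \tag{10}$$
$$\|\mathbf EG-M\|\le C\eta^4. \tag{11}$$

*Proof.* The vector $\zeta=(H-H_0)v$ has independent $\mathbf N(0,p/n)$ coordinates in the $j$th summand. It is independent of $H-\zeta v^T-v\zeta^T$, on which we condition. We have $\partial G/\partial\zeta_i=-G(e_iv^T+ve_i^T)G$. For $\Psi=P_jGu$ this yields
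$$\zeta^T\Psi-\frac pn\operatorname{div}\Psi=u^TS,\qquad S=G\zeta+pg_jGv+\frac pnGP_jGv,$$
$$\|\nabla\Psi\|_F^2\le2\|GP_j\|_F^2\,|v^TGu|^2+2\eta^{-2}|P_jGu|^2 .$$
Thus $\mathbf ES=0$, and (5) gives $\mathbf E|u^TS|^2\le C/(n\eta^4)=C\eta^4$. Summing (5) over an orthonormal basis of vectors $u$ gives
$$\mathbf E|S|^2\le\Big(\frac pn+\frac{4p^2}{n^2\eta^2}\Big)\mathbf E\|GP_j\|_F^2\le C\rho_j/\eta .$$
Since $G\zeta=v+wGv-GH_0v$, we have $r=\frac pnGP_jGv-S$. The first term has length at most $C\eta^6$, so (9) follows. Next,
$$G(H_0-\omega_j)v=v+r+p(g_j-\mathbf Eg_j)Gv,$$
and by (8) the last term has mean square at most $C\eta^{10}$. Taking mean squares, multiplying by $\eta/\pi$ and using (7), we get (10). Taking means, we get $\|(\mathbf EG)(H_0-\Omega)-I\|\le C\eta^5$, and (11) follows. ∎

By (7) and (11),
$$(1-C\eta^3)\,\mathbf EK\preceq\pi^{-1}\operatorname{Im}M\preceq(1+C\eta^3)\,\mathbf EK. \tag{12}$$
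Inverting $H_0-\Omega$ in singular bases of $A$ gives $x^TMb=\psi$ and $b^TMb=\omega_1\psi$. For any real $t$, replace $\mathbf EK$ by $\pi^{-1}\operatorname{Im}M$ in (6) and minimize over $\alpha$. The minimum is
$$\ell_0(t)=\frac1\pi\Big(\operatorname{Im}x^TMx-\frac{(\operatorname{Im}\psi)^2}{\operatorname{Im}(\omega_1\psi+q\,\mathbf Eg_1)}\Big)\ge0 .$$
As a function of $w$ in the upper half-plane, $x^TMx$ is analytic and has nonnegative imaginary part, and $-w\,x^TMx\to|x|^2$ as $w\to i\infty$. It is therefore the Stieltjes transform of a measure of mass $|x|^2$. Hence $\pi^{-1}\int_{\mathbb R}\operatorname{Im}x^TMx\,dt=|x|^2$ and $D_0=\int_{\mathbb R}\ell_0\,dt$.

By (7) and (12), the region $|t|>T$ contributes at most $C\eta$ to the first of these integrals, and hence to the second. On $[-T,T]$ we have $\ell_0=(1+O(\eta^3))\ell$. Thus
$$\Big|D_0-\int\ell\,dt\Big|\le C\eta. \tag{13}$$

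**The upper bound.** The Cauchy–Schwarz inequality and $\int_{\mathbb R}K\,dt=I$ give $|\int_{\mathbb R}Ku(t)\,dt|^2\le\int_{\mathbb R}\|u(t)\|_t^2\,dt$ for any vector function $u(t)$. Before shortening,
$$\widehat x=P_2\int_{|t|\le\|R\|+1}h\,Ky\,dt,$$
and shortening does not increase the loss.

Consider the event $\|R\|+1\le T$, $|y|\ge\nu/2$. Since $q/n\le\nu^2/N$, its complement has probability at most $Ce^{-cn}$. The loss never exceeds $(n+L)^2$, so the complement contributes at most $C\eta$ to the risk. On the event,
$$|x-\widehat x|^2\le\int\|x-hy\|_t^2\,dt+C\eta,$$
$$\|x-hy\|_t^2=\min_\alpha\|x-\alpha y\|_t^2+\frac{(h\,y^TKy-x^TKy)^2}{y^TKy}. \tag{14}$$
The minimum has expectation at most $\ell(t)$, and the denominator is at least $c\eta\nu^2$. By the definition of $h$,
$$h\,y^TKy-x^TKy=\frac1\pi\operatorname{Im}\frac{\Xi}{w+pg_1},$$
where
$$\Xi=y^TG(H_0-w-pg_1)x+b^TG\,\delta b+(\delta b^TG\,\delta b-qg_1).$$
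Condition on $y$ and use (9) together with $y^Tx=0$. This shows that the first term has mean square at most $C\nu^2\eta^4$. Conditioning on $R$ shows that each of the other two has mean square at most $2q\nu^2/(n\eta^2)$.

Since $|w+pg_1|\ge\eta$, the last term of (14) has expectation at most $C\eta$ on the event. With (13) we obtain $D(\widehat x)\le D_0+C\eta$. This is the last inequality of (4). The middle one holds because $\widehat x$ is equivariant.

**The lower bound.** We need three more lemmas. The first says that a smooth equivariant estimator is locally proportional to $y$ wherever $H$ has many eigenvalues.

LEMMA 2. *Let $f$ be equivariant and differentiable in $R$. Fix $R,y$ and put $e(t)=\min_\alpha\|f-\alpha y\|_t^2$. Then*
$$\int_{\mathbb R}e(t)\Big(\operatorname{tr}P_2K-\frac2{\pi\eta}\Big)_+dt\le\frac{4\eta}\pi\sum_{i,j}\Big|\frac{\partial f}{\partial R_{ij}}\Big|^2 .$$

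*Proof.* For a square matrix $Z$ of order $N+n$, let $J(Z)$ be the derivative of $f$ in the direction of the upper right $N\times n$ block of $Z$. Let $B$ be antisymmetric with $By=0$, and let $B_1,B_2$ be its diagonal blocks. Then $B_1y=0$, so $f(e^{sB_1}Re^{-sB_2},y)=e^{sB_2}f(R,y)$ for real $s$. Differentiating at $s=0$, we get
$$P_2Bf=J(BH-HB). \tag{15}$$

Use an orthonormal eigenbasis of $H$. Let $z_k$ and $K_k$ be the eigenvalues of $H$ and $K$, and let $J_{kl}$ be the values of $J$ on the matrix units of this basis. They do not depend on $t$, and $\sum|J_{kl}|^2=\sum|\partial f/\partial R_{ij}|^2$.

Fix $t$ with $e=e(t)>0$. For the minimizing $\alpha$ write $K^{1/2}(f-\alpha y)=\sqrt e\,u_0$. Then $u_0$ is a unit vector orthogonal to $K^{1/2}y$. Let $u_1,u_2,\dots$ be an orthonormal basis of the orthogonal complement of these two vectors, and put $B^{(m)}=u_mu_0^T-u_0u_m^T$ for $m\ge1$. The matrix $B=K^{1/2}B^{(m)}K^{1/2}$ is antisymmetric and annihilates $y$. For it, (15) reads
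$$\sqrt e\,P_2K^{1/2}u_m=\sum_{k,l}B^{(m)}_{kl}\sqrt{K_kK_l}\,(z_l-z_k)J_{kl}.$$
The matrices $B^{(m)}/\sqrt2$ are orthonormal. Bessel's inequality gives
$$e\,(\operatorname{tr}P_2K-2\|K\|)\le e\sum_{m\ge1}|P_2K^{1/2}u_m|^2\le2\sum_{k,l}K_kK_l(z_k-z_l)^2|J_{kl}|^2 .$$
It remains to integrate, using the convolution rule for Poisson kernels:
$$\int_{\mathbb R}K_kK_l\,dt=\frac{2\eta}{\pi((z_k-z_l)^2+4\eta^2)}. \qquad ∎$$

The next lemma says that where $H$ has few eigenvalues, $\ell$ is small anyway.

LEMMA 3. *There is $C_1=C_1(L)$ such that $\int(\ell-C_1\tau^{-2}\rho_2)_+\,dt\le\Delta_\tau$.*

*Proof.* Apply (10) with $j=2$ to a basis $e_1,\dots,e_N$ of $\mathbb R^N$ and sum:
$$n\rho_1|\omega_2|^2\le2\sum_i[H_0e_i]^2+CN\rho_2\le Cn\rho_2. \tag{16}$$

Suppose first that $|\omega_1\omega_2|\ge\tau/2$. By (10),
$$[y-\omega_1x]^2=[(H_0-\omega_1)x]^2+q\rho_1\le C\rho_1 .$$
As $K$ is real, replacing a vector by its real part does not increase $[\,\cdot\,]$. Hence (16) gives
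$$\ell\le[x-y/\omega_1]^2\le C\rho_1/|\omega_1|^2\le C\tau^{-2}\rho_2 .$$

Suppose now that $|\omega_1\omega_2|<\tau/2$. We have
$$(\lambda_j-\omega_1\omega_2)v_j=(H_0-\omega_2)H_0v_j+\omega_2(H_0-\omega_1)v_j .$$
By (10) and (16), this gives $[v_j]^2\le C\tau^{-2}\rho_2$ whenever $\lambda_j>\tau$.

Let $V$ be the reflection along $v_j$, and let $U$ be the reflection along $Av_j$, with $U=I$ if $Av_j=0$. Then $UAV^T=A$, so $URV^T$ has the law of $R$. It follows that $v_i^T(\mathbf EK)v_j=0$ for $i\ne j$. Using $\sum_j[v_j]^2=n\rho_2$ and $x^0=0$, we get
$$\ell\le[x]^2=\sum_jx_j^2[v_j]^2\le C\tau^{-2}\rho_2+\sum_{0<\lambda_j\le\tau}\Big(x_j^2-\frac1{n\tau^2}\Big)_+[v_j]^2 .$$
Since $\int_{\mathbb R}[v_j]^2dt=1$, the lemma follows. ∎

Smoothing an estimator will use up a small part of the variance $p$. Put $\varepsilon=\eta^{3/5}$ and $p'=p-\varepsilon$. A prime marks quantities for the same system with $p'$ in place of $p$. All preceding estimates hold for them, with the same $T$.

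Let $k$ be the index of the smaller summand: $k=2$ if $N\ge n$, and $k=1$ otherwise. Write $P,\omega,\rho$ for $P_k,\omega_k,\rho_k$, and put $d=|N-n|/n$. Since $g_{3-k}=g_k-d/w$,
$$\Omega=\omega I-\frac{pd}wP,\qquad \rho_2\le\rho+\frac{d\eta}{\pi|w|^2}. \tag{17}$$
The following is a stability estimate of the kind familiar from free convolution with the semicircle law [14].

LEMMA 4. *We have $\mathbf EK'\succeq(1-\beta)\,\mathbf EK$, where*
$$\beta=\min\Big\{1,\ \frac{C\varepsilon}{|w|\rho^3},\ \frac{C\varepsilon|w|}{\eta\sqrt d}\Big\},$$
*and the last entry is omitted if $d=0$. Moreover, $\int\beta\rho_2\,dt\le C\varepsilon^{1/3}$.*

*Proof.* Put
$$\mu=\frac1n\operatorname{tr}PM,\quad \sigma=\frac{\|PMP\|_F}{\sqrt n},\quad \kappa=\frac1p-\frac{\|MP\|_F^2}n,\quad \chi=1+\frac{\sqrt d\,\sigma}{|w|}.$$
By (11), $\mu=(\omega-w)/p+O(\eta^4)$. In particular $\operatorname{Im}\mu=\pi\rho+O(\eta^4)\ge\rho$. The identity $\operatorname{Im}M=M^*(\operatorname{Im}\Omega)M$ and (17) give
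$$\operatorname{Im}\mu=\Big(\frac1p-\kappa\Big)\operatorname{Im}\omega+\frac{pd\eta\sigma^2}{|w|^2}.$$
Comparing the two expressions for $\operatorname{Im}\mu$, we find
$$\kappa\operatorname{Im}\omega=\frac\eta p+\frac{pd\eta\sigma^2}{|w|^2}+O(\eta^4)\ge c\eta\chi^2. \tag{18}$$
Thus $\kappa>0$ and $\rho\le|\mu|\le\sigma\le p^{-1/2}$. The same holds with primes.

Let $\Lambda=n^{-1}\operatorname{tr}PMM'P$ and $\Lambda_0=\frac12(1/p+1/p')$. The identity $M-M'=M(\Omega-\Omega')M'$ and the relation $\omega-\omega'=p\mu-p'\mu'+O(\eta^4)$ give, respectively,
$$\mu-\mu'=(\omega-\omega')\Lambda+O(\varepsilon d\sigma\sigma'/|w|),$$
$$\mu-\mu'=(\omega-\omega')\Lambda_0+O(\varepsilon\sigma+\varepsilon\sigma'+\eta^4).$$
By the symmetry of $M$,
$$2\operatorname{Re}(\Lambda_0-\Lambda)=\kappa+\kappa'+n^{-1}\|(M-\overline{M'})P\|_F^2\ge\kappa+\kappa'+|\mu-\overline{\mu'}|^2\ge\kappa+\kappa'+\rho^2 .$$
As $\eta^4\le\varepsilon\eta$, it follows that
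$$|\omega-\omega'|\,(\kappa+\kappa'+\rho^2)\le C\varepsilon\,(\sigma+\sigma'+d\sigma\sigma'/|w|+\eta). \tag{19}$$

Put $W=(\operatorname{Im}\Omega)^{1/2}$ and $\beta_0=\|W^{-1}(\Omega-\Omega')W^{-1}\|$. We bound $\beta_0$ in two ways.

First, the right side of (19) is at most $C\varepsilon/|w|$, so $\|\Omega-\Omega'\|\le C\varepsilon/(|w|\rho^2)$. Since $W^2\succeq(\operatorname{Im}\omega) I\succeq c\rho I$, we get $\beta_0\le C\varepsilon/(|w|\rho^3)$.

Second, if $d>0$, the right side of (19) is at most $C\varepsilon|w|\chi\chi'/\sqrt d$. By (18), $\kappa+\kappa'\ge c\eta\chi\chi'(\operatorname{Im}\omega\operatorname{Im}\omega')^{-1/2}$. With $\beta_1=C\varepsilon|w|/(\eta\sqrt d)$ we therefore have
$$|\omega-\omega'|\le\beta_1(\operatorname{Im}\omega\operatorname{Im}\omega')^{1/2}\le\beta_1\big(\operatorname{Im}\omega+|\omega-\omega'|/2\big).$$
If $\beta_1\le1$, then $|\omega-\omega'|\le2\beta_1\operatorname{Im}\omega$. Also $\frac{\varepsilon d}{|w|}P\preceq\frac{\varepsilon|w|}{p\eta}W^2$. Hence $\beta_0\le C\beta_1$ in this case.

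Now we compare $\operatorname{Im}M$ with $\operatorname{Im}M'$. The inverse of $WMW$ is a real symmetric matrix minus $iI$, so $\|WMW\|\le1$. From $M=M'+M(\Omega-\Omega')M'$ we get $|WMu|\le(1+\beta_0)|WM'u|$ for every $u$. Also $\operatorname{Im}\Omega'\succeq(1-\beta_0)W^2$. For $\beta_0\le1$ this gives
$$\operatorname{Im}M'\succeq\frac{1-\beta_0}{(1+\beta_0)^2}\operatorname{Im}M\succeq(1-3\beta_0)\operatorname{Im}M .$$
The first assertion is trivial if $\beta=1$. Otherwise it follows from (12), whose error $C\eta^3$ is absorbed because both nontrivial entries in $\beta$ are at least $c\varepsilon$.

Finally, (17) and $\beta\le1$ give
$$\int\beta\rho_2\,dt\le\int\beta^{1/3}\rho\,dt+\int\beta^{1/2}\frac{d\eta}{|w|^2}\,dt\le C\varepsilon^{1/3}\int\frac{dt}{|w|^{1/3}}+C\sqrt{\varepsilon\eta}\int\frac{dt}{|w|^{3/2}}\le C\varepsilon^{1/3}. \qquad ∎$$

Put $m(t)=(1-\beta)\min(\ell,\,C_1\tau^{-2}\rho_2)$. By (6), (13) and Lemmas 3 and 4,
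$$m\le\ell',\qquad m\le C_1\tau^{-2}\rho_2',\qquad D_0-\Delta_\tau-C\tau^{-2}\varepsilon^{1/3}\le\int m\,dt\le|x|^2. \tag{20}$$

Let $f_0$ be any equivariant estimator. Projecting it on the ball of radius $L$ does not increase its risk, so assume $|f_0|\le L$. Write $R=R'+Z$, where $Z$ is independent of $(R',y)$ and has independent $\mathbf N(0,\varepsilon/n)$ entries. Put
$$f(R',y)=\mathbf E_Z\,f_0(R'+Z,y).$$
This function is equivariant and smooth in $R'$, with $\partial f/\partial R'_{ij}=(n/\varepsilon)\mathbf E_Z(Z_{ij}f_0)$. The inequalities of Bessel and Jensen give
$$\sum_{i,j}|\partial f/\partial R'_{ij}|^2\le nL^2/\varepsilon,\qquad D(f_0)\ge\mathbf E|x-f(R',y)|^2. \tag{21}$$

For the rest of the proof, $\|\cdot\|_t$, $[\,\cdot\,]$ and $e(t)$ refer to $R'$. The coefficient $\alpha$ in Lemma 2 is random, so we need a bound that is uniform in it.

Let $u=\alpha_1x+\alpha_2y$ with non-random real coefficients. The gradient of $\|u\|_t=\sqrt{\eta/\pi}\,|G'u|$ has length at most $\|u\|_t/\eta$ in $R'$, and at most $|\alpha_2|/\sqrt\eta$ in $\delta b$. Since $[u]^2\ge\alpha_2^2q\rho_1'\ge c\alpha_2^2q\eta$, the Poincaré inequality gives $\operatorname{Var}\|u\|_t\le C\eta^6[u]^2$. Therefore
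$$\mathbf E\big|\|u\|_t^2-[u]^2\big|\le C\eta^3[u]^2 .$$
These random vectors $u$ form a space of dimension at most two. Apply the last bound to a $[\,\cdot\,]$-orthonormal basis and to the sum of its elements. By polarization there is a random $\Theta_t\ge0$ with $\mathbf E\Theta_t\le C\eta^3$ such that
$$\|x-\alpha y\|_t^2\ge(1-\Theta_t)[x-\alpha y]^2\quad\text{for all real }\alpha .$$
The triangle inequality and $m\le\ell'$ now give $\|x-f\|_t\ge\sqrt{(1-\Theta_t)_+m}-\sqrt e$, whence
$$\|x-f\|_t^2\ge(1-\Theta_t)m-2\sqrt{me}. \tag{22}$$

Put $Q=n^{-1}(\operatorname{tr}P_2K'-2/(\pi\eta))_+$. By (7), (8) and Chebyshev's inequality, the event $Q\ge\rho_2'/2$ has probability at least $1-C\eta^{10}$. On it, $m\le2C_1\tau^{-2}Q$ by (20). Use (22) on this event and the bound $0$ outside it:
$$\mathbf E\|x-f\|_t^2\ge(1-C\eta^3)m-C\tau^{-1}\mathbf E\sqrt{Qe}.$$
Lemma 2 and (21) give $\int Qe\,dt\le C\eta/\varepsilon$. Integrating over $[-T,T]$, and using the Cauchy–Schwarz inequality, (20) and (21), we obtain
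$$D(f_0)\ge D_0-\Delta_\tau-C\tau^{-2}\varepsilon^{1/3}-C\tau^{-1}\sqrt{\eta/\varepsilon}.$$
Both $\varepsilon^{1/3}$ and $\sqrt{\eta/\varepsilon}$ equal $n^{-1/40}$. This proves the first inequality of (4), and with it Theorem 1. ∎

## Proof of the Corollary

Let $f$ be measurable. Project it on a centered ball containing $x$, and average $V^Tf(URV^T,Uy)$ over Haar distributed $U,V$. The resulting estimator $\bar f$ is equivariant, and by convexity
$$D^*(A,x)\le D(\bar f;A,x)\le\int D(f;UAV^T,Vx)\,dU\,dV. \tag{23}$$
Combining this with (4) and integrating over the prior proves (a).

For (b), argue in the same way on the invariant event $\|A\|\le L$, $|x|\le2$. Its complement contributes at most $C/n$ to the risk, because $|\widehat x|\le n$. Choose the basis $v_j$ as a function of $A$ alone. With $\xi\sim\mathbf N(0,1)$ we then have
$$\mathbf E\Delta_\tau\le\mathbf E(\xi^2-\tau^{-2})_+\le Ce^{-1/(4\tau^2)} .$$
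It remains to take $\tau^{-2}=\log n$.

For (c), note that $A-\theta R$ is independent of $R$, and its entries have variance $\theta p/n$. Given $R$ and $x$, therefore, $y\sim\mathbf N(\theta Rx,\,vI/n)$ with $v=\theta p|x|^2+q$. The Fisher information about $x$ is
$$\mathcal I(x)=\frac{n\theta^2}vR^TR+\frac{2N\theta^2p^2}{v^2}xx^T .$$
By convexity, $1/v\le(\theta p|x|^{-2}+q)/s^2$. Also $v\ge\theta p|x|^2$ and $\mathbf E|x|^{-2}=n/(n-2)$. Hence
$$nI+\mathbf E_x\mathcal I(x)\preceq(n+C)(I+\theta^2R^TR/s).$$
The van Trees inequality [15] bounds the second moment matrix of the error of any estimator from below by the inverse of the prior information plus the mean Fisher information. Applied conditionally on $R$, this bound is the inverse of the left side above. Taking traces and averaging gives $D_B\ge(1-C/n)D_{opt}$, while $D_B\le D_{opt}$ by [1].

Part (b) applies with a larger $L$. The mean square distance of any estimator from the posterior mean equals the excess of its average risk over $D_B$. The triangle inequality now gives the last assertion. ∎

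## Proof of Theorem 2

Constants here may depend on $p$ and $q$.

(a) For $k\ge1$ consider the systems
$$A_k=\operatorname{diag}(6\sqrt p,\dots,6\sqrt p,\ k\alpha/\sqrt n),\qquad x^{(k)}=e_n/k,$$
where $\alpha$ is a constant chosen below. They have the same right-hand side. Denote the laws of the data by $\mathbf P_k$.

We first bound $D^*$ for $k=1$. Separate the last equation and the last unknown:
$$R=\begin{pmatrix}R_0&z\\z_1^T&r\end{pmatrix},\qquad y=\begin{pmatrix}y_0\\y_n\end{pmatrix}.$$
With probability tending to one, the first $n-1$ rows of $\delta A$ form a matrix of norm at most $3\sqrt p$, and $|y_0|\le3\sqrt q$. Then $|R_0^{-1}z|\le1$ and $|R_0^{-1}y_0|\le\sqrt{q/p}$. The vector $X=R^{-1}y$ satisfies
$$X_n=\frac{y_n-z_1^TR_0^{-1}y_0}{r-z_1^TR_0^{-1}z},\qquad |X|\le2|X_n|+\sqrt{q/p}.$$
Given the first $n-1$ equations, the numerator and denominator are normal with mean $\alpha/\sqrt n$ and variances at most $2q/n$ and $2p/n$. For large $\alpha$ and $n$, therefore, $1/2\le X_n\le2$ with probability as close to one as we wish.

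Fix $\alpha$ so that $\mathbf E(X_n/|X|)\ge c_0:=1/(16+4\sqrt{q/p})$ for large $n$. The equivariant estimator $c_0X/|X|$ then shows that
$$D^*(A_1,x^{(1)})\le1-c_0^2 .$$

Fix $k>2$ with $(1-2/k)^2\ge1-c_0^2/2$. Suppose that the supremum in the theorem is at most $\epsilon$ for some $f$. Since $D^*$ is unchanged by $(A,x)\mapsto(UAV^T,Vx)$, the averaging in (23) lets us assume that $f$ is equivariant.

For the $k$th system, projection on the ball of radius $1/k$ preserves equivariance and lowers the loss by at least $(|f|-1/k)_+^2$. Hence $\mathbf P_k(|f|>2/k)\le k^2\epsilon$. The density $d\mathbf P_1/d\mathbf P_k$ has second moment $\exp((k-1)^2\alpha^2/p)$ under $\mathbf P_k$, so $\mathbf P_1(|f|>2/k)\le C\sqrt\epsilon$. It follows that
$$(1-2/k)^2(1-C\sqrt\epsilon)\le D(f;A_1,x^{(1)})\le1-c_0^2+\epsilon .$$
This forces $\epsilon\ge c$.

(b) Let $A=\operatorname{diag}(s_1,\dots,s_n)$ with $2\ge s_1>\dots>s_n\ge1$. Let $x_j=\xi_j/\sqrt n$, where the $\xi_j$ are independent and uniform on $\{-1,0,1\}$. Denote by $m_1(s)$ the least mean square error of estimating $\xi_1$ from $s\xi_1+\mathbf N(0,q)$. Denote by $m_0(s)$ the same error when $|\xi_1|$ is also known. The difference $m_1-m_0$ is continuous and positive on $[1,2]$.

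Every estimator has average risk at least $n^{-1}\sum_jm_1(s_j)$. On the other hand, let $(u_j,v_j)$ be the ordered pairs of singular vectors of $R$. For each fixed $x$ the estimator
$$\sum_j|x_j|\tanh\big(ns_j|x_j|\,u_j^Ty/q\big)\,v_j$$
is equivariant, if it is set to zero when $R$ has a repeated or zero singular value. Its risk, averaged over $x$, is $n^{-1}\sum_jm_0(s_j)$. The average of $D(f;A,x)-D^*(A,x)$ is therefore at least $\min_{[1,2]}(m_1-m_0)>0$. ∎

## References

1. A. V. Serdobolski, Unimprovable solution to systems of empirical linear algebraic equations, arXiv:math/0212375.
2. V. I. Serdobolskii, *Multiparametric Statistics*, Elsevier, 2008.
3. P. Lolas, L. Ying, Shrinkage estimation of functions of large noisy symmetric matrices, arXiv:2106.05183.
4. P. Etter, L. Ying, Operator shifting for general noisy matrix systems, arXiv:2104.11294.
5. L. H. Dicker, Ridge regression and asymptotic minimax estimation over spheres of growing dimension, *Bernoulli* 22 (2016).
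6. T. Lu, G. J. Goodhill, H. Hu, Optimal spectral shrinkage via Krylov approximation, arXiv:2611.02122.
7. H. Dang, P. Patil, A. Rinaldo, High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality, arXiv:2612.42617.
8. O. Ledoit, S. Péché, Eigenvectors of some large sample covariance matrix ensembles, *Probab. Theory Related Fields* 151 (2011).
9. J. Bun, R. Allez, J.-P. Bouchaud, M. Potters, Rotational invariant estimator for general noisy matrices, arXiv:1502.06736.
10. F. Benaych-Georges, J.-P. Bouchaud, M. Potters, Optimal cleaning for singular values of cross-covariance matrices, arXiv:1901.05543.
11. P. C. Bellec, C.-H. Zhang, Second-order Stein: SURE for SURE and other applications in high-dimensional inference, *Ann. Statist.* 49 (2021).
12. R. B. Dozier, J. W. Silverstein, On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices, *J. Multivariate Anal.* 98 (2007).
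13. W. Hachem, P. Loubaton, J. Najim, P. Vallet, On bilinear forms based on the resolvent of large random matrices, *Ann. Inst. H. Poincaré Probab. Statist.* 49 (2013).
14. P. Biane, On the free convolution with a semi-circular distribution, *Indiana Univ. Math. J.* 46 (1997).
15. R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* 1 (1995).
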